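# Which Contraction Metrics Give Distributed Controllers? A Classification of Bounded Metrics for Path-Integral Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control contraction metric produces a feedback law by integrating a differential gain along a minimal geodesic. If the metric is separable, the feedback inherits the communication structure of the gain. For an arbitrary directed communication graph, we determine all smooth, uniformly bounded metrics on $\mathbb R^n$ that have this property for every structured gain. They are built recursively from separable metrics by coupling parallel vector fields, changing coordinates triangularly, and warping, with the graph prescribing where each operation is allowed. If the graph is connected and undirected, every node is actuated, and no closed neighbourhood contains another, then every such metric has the geodesics of a separable metric. In networks with unmeasured nodes, a fixed warping function gives a convex design condition, which solves an example having no separable and no constant control contraction metric. A second example shows that the boundedness hypothesis cannot simply be dropped.

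## I. Introduction

Control contraction metrics (CCMs) [2] turn contraction analysis [3] into a design method. A metric and a differential gain are found offline by convex optimization. Online, the gain is integrated along a minimal geodesic from the target state to the current state.

In a network the online step causes a difficulty. Even if the gain at a node involves only its neighbours, the geodesic generally depends on the state of the whole network, and so does the integral. Stein Shiromoto, Revay and Manchester [1] removed this difficulty by requiring the metric to be *separable*, so that the geodesic problem decouples.

Separability is not the only remedy, since every constant metric has straight geodesics. One might hope for many others, for instance metrics whose blocks depend on neighbouring states. This paper asks for the complete list: *for which metrics does path integration preserve the communication structure?*

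Earlier work addresses different questions. The existence of separable metrics for monotone systems is studied in [4]–[6]. For linear systems, sparsity invariance [7] characterizes the patterns that survive the substitution $K=YW^{-1}$, which concerns the offline step. We know of no corresponding characterization for the online step.

The relevant geometry is that of maps sending geodesics to unparametrized geodesics [8], [9], and of warped products [10]. Several warped decompositions of one metric have been studied for orthogonal families [11], for one-dimensional fibres [12], and for linear spaces of warping functions [13]. A network gives one decomposition per neighbourhood. These overlap and need not be orthogonal, and understanding their interaction is the main task below.

Our contributions, all for smooth bounded metrics on $\mathbb R^n$, are as follows.

1. We show that structure is preserved for all gains exactly when each actuated node's neighbourhood, if it has at least two states, is the fibre of a warped product (Theorem 1).
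2. We prove a rigidity result for pairs of such decompositions (Proposition 1) and deduce a normal form for every directed graph (Theorem 2).
3. We specialize the normal form to undirected, nested and decentralized structures, and show by example that the additional metrics certify systems that separable metrics cannot.

## II. Preliminaries and Problem Formulation

### A. Notation

The node set is $\mathscr V=\{1,\dots,N\}$, and node $i$ has state $x_i\in\mathbb R^{n_i}$. For $S\subset\mathscr V$, the stacked state $x_S\in\mathbb R^S$ has dimension $n_S$. Scalar coordinates are written $x^\alpha$, and $\alpha\in S$ means that $x^\alpha$ is an entry of $x_S$. Inclusions need not be strict.

A metric $g$ has a smooth matrix $M(x)\succ0$ and dual $W=M^{-1}$. It is *bounded* if $\underline mI\preceq M(x)\preceq\overline mI$ for positive constants $\underline m,\overline m$. Bounded metrics are complete. Geodesics satisfy $\gamma''+\Gamma(\gamma;\gamma')=0$, where $\Gamma(x;v)$ is quadratic in $v$. We write $\Gamma_S$ for the rows of $\Gamma$ in $S$.

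Let $E_S=\operatorname{span}\{dx^\alpha:\alpha\in S\}$. A vector $v$ is *$S$-vertical* if $v_S=0$, and *$S$-horizontal* if it is orthogonal to all $S$-vertical vectors. Thus a covector lies in $E_S$ exactly when it annihilates vertical vectors, and is orthogonal to $E_S$ exactly when it annihilates horizontal vectors. We write $S\perp T$ if $W_{ST}\equiv0$, which forces $S\cap T=\emptyset$.

### B. Networked Systems and Path-Integral Feedback

Consider a smooth system
$$\dot x=f(x)+B(x)u,\tag{1}$$
where node $i$ has input $u_i\in\mathbb R^{m_i}$ and is *actuated* if $m_i\ge1$. The directed communication graph $\mathscr G_c$ has all self-loops. The closed neighbourhood $\mathscr N_i$ consists of the nodes that transmit to $i$.

As in [1], let $\Xi$ be the space of smooth gains $K(x)$ whose block $K_{ij}$ vanishes for $j\notin\mathscr N_i$ and otherwise depends only on $x_{\mathscr N_i}$. Each row of $K$ belonging to node $i$ is therefore an arbitrary one-form on $\mathbb R^{\mathscr N_i}$.

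Let $A=\partial(f+Bu)/\partial x$. CCM design seeks a bounded $W$ and a function $Y$ such that, for some $\lambda>0$ and all $x,u$,
$$-\dot W+AW+WA^T+BY+Y^TB^T+2\lambda W\prec0.\tag{2}$$
With $K=YW^{-1}$ and $\gamma$ a minimal geodesic from $x^\star$ to $x$, the feedback is
$$u=u^\star+\int_0^1K(\gamma(s))\gamma'(s)\,ds.\tag{3}$$
It tracks every target trajectory $(x^\star,u^\star)$ exponentially with rate $\lambda$, provided the times at which $x(t)$ lies in the cut locus of $x^\star(t)$ have measure zero [2, Theorem 1].

### C. Problem Statement

We regard (3) as defined on the pairs $(x^\star,x)$ joined by a unique minimal geodesic. These include a neighbourhood of the diagonal.

**Definition 1.** The feedback (3) is *admissible* if each $u_i-u_i^\star$ is a function of $(x^\star_{\mathscr N_i},x_{\mathscr N_i})$ alone. A metric is *compatible* with $\mathscr G_c$ if (3) is admissible for every $K\in\Xi$.

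The proof of [1, Theorem 1] shows that separable metrics $\sum_ig_i(x_i)$ are compatible with every graph.

**Problem 1.** Given $\mathscr G_c$, find all bounded compatible metrics.

Unactuated nodes impose no condition. Neither does a neighbourhood with only one scalar state, since one-forms on a line are exact. The relevant sets are therefore
$$\mathscr S=\{\mathscr N_i:\ m_i\ge1,\ n_{\mathscr N_i}\ge2\}.$$
Throughout Sections III and IV, $g$ is a bounded metric.

## III. Compatibility and Warped Products

### A. Warped Sets

**Definition 2.** A nonempty set $S\subset\mathscr V$ is *warped* for $g$ if there is a diffeomorphism $x\mapsto(x_S,b(x))$ of $\mathbb R^n$ in which
$$g=e^{2\psi_S(b)}g_S(x_S)+h(b)\tag{4}$$
for some metrics $g_S,h$ and some function $\psi_S$. We view $\psi_S$ as a function of $x$, normalized to vanish at $x=0$.

The set $\mathscr V$ is warped, with $\psi_{\mathscr V}=0$. For any metric of the form $e^{2\chi(x_S,b)}G(x_S)+h(b)$, the Euler–Lagrange equations give
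$$\Gamma_S(x;v)=\Gamma^G(x_S;v_S)+2\,d\chi(v)\,v_S-G(v_S,v_S)\,G^{-1}\frac{\partial\chi}{\partial x_S},\tag{5}$$
where $\Gamma^G$ belongs to $G$ and the partial derivative is taken at fixed $b$. Hence a warped set satisfies
$$\Gamma_S(x;v)=\Gamma^{g_S}(x_S;v_S)+2\,d\psi_S(v)\,v_S,\qquad d\psi_S\perp E_S,\qquad W_{SS}=e^{-2\psi_S}g_S^{-1}.\tag{6}$$

These identities determine $\psi_S$ and $g_S$. Indeed, two choices of $\psi_S$ differ by a function of $x_S$, whose differential is both in $E_S$ and orthogonal to it. Moreover, $b$ takes all its values on the slice $x_S=0$. The last identity in (6) therefore shows that $\psi_S$ is bounded, and then that $g_S$ is bounded.

The next two lemmas are global versions of classical local facts (cf. [8]–[10]). We include the proofs in the form we need.

**Lemma 1.** *Suppose the slices $x_S=\mathrm{const}$ are totally geodesic and the $S$-horizontal distribution is involutive. Then there is a diffeomorphism $x\mapsto(x_S,b)$ in which $g=dx_S^TW_{SS}^{-1}dx_S+h(b)$.*

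*Proof.* Let $X_\alpha$, $\alpha\in S$, be the horizontal lifts of the coordinate fields of $\mathbb R^S$. A horizontal lift is the shortest vector with its projection, so these fields are bounded and hence complete. Their brackets are both horizontal and vertical, so they commute.

Flowing from the slice $x_S=0$ gives global coordinates $(x_S,b)$ with $X_\alpha=\partial/\partial x^\alpha$. In them $g$ is block diagonal, and the Gram matrix of the $X_\alpha$ is $W_{SS}^{-1}$. The derivative of the other block along $X_\alpha$ is $-2\langle X_\alpha,\mathrm{II}\rangle=0$, where $\mathrm{II}$ is the second fundamental form of the slices. ∎

**Lemma 2.** *Let $S\neq\emptyset$. Suppose that, for a smooth one-form $\varphi$ and some $\bar\Gamma$ quadratic in $v_S$,*
$$\Gamma_S(x;v)=\bar\Gamma(x_S;v_S)+2\varphi(v)\,v_S.\tag{7}$$

*(a) If $n_S\ge2$, then $S$ is warped.*

*(b) If $\varphi=d\psi$, with $d\psi\perp E_S$ and $\psi(0)=0$, then $S$ is warped and $\psi_S=\psi$.*

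*Proof.* Polarizing (7) gives, for $\alpha\in S$,
$$\nabla_vdx^\alpha=-\bar\Gamma^\alpha(v_S,\cdot)-\varphi(v)\,dx^\alpha-v^\alpha\varphi.\tag{8}$$
The first two terms lie in $E_S$. For $v=\operatorname{grad}x^\beta$, $\beta\in S$, the last is $-W^{\alpha\beta}\varphi$, which is symmetric in $\alpha,\beta$. So brackets of these gradients are horizontal.

For vertical $v$ we get $\nabla_vdx^\alpha=-\varphi(v)dx^\alpha$. Hence the slices are totally geodesic, and $v(W_{SS})=-2\varphi(v)W_{SS}$. Put $\chi=-(2n_S)^{-1}\log\det W_{SS}$. Then $d\chi=\varphi$ on vertical vectors, and $e^{2\chi}W_{SS}$ is a function of $x_S$. Lemma 1 gives
$$g=e^{2\chi}G(x_S)+h(b).$$

In case (b), $\psi$ is a function of $b$, and $\chi-\psi$ is a function of $x_S$ that can be absorbed into $G$.

In case (a), equate (5) and (7) and take the exterior product with $v_S$. This shows that $v_S\wedge G^{-1}\partial\chi/\partial x_S$ is independent of $b$ for every $v_S$. Since $n_S\ge2$, so is $\partial\chi/\partial x_S$. Thus $\chi=\chi_1(x_S)+\psi(b)$, which gives (4). ∎

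### B. A Criterion for Compatibility

**Theorem 1.** *For a bounded metric $g$, the following are equivalent.*

1. *$g$ is compatible with $\mathscr G_c$.*
2. *The feedback (3) is admissible for every $K\in\Xi$ that is affine in $x$.*
3. *Every $S\in\mathscr S$ is warped.*

*In that case a node with $\mathscr N_i=S\in\mathscr S$ obtains $u_i-u_i^\star$ by integrating its rows of $K$ along a minimal $g_S$-geodesic from $x_S^\star$ to $x_S$.*

*Proof.* Clearly 1 implies 2. Assume 2 and fix $S\in\mathscr S$. For small $\varepsilon$, the minimal geodesic from $p$ to $p+\varepsilon v$ is unique and depends smoothly on $\varepsilon$. The geodesic equation gives, with remainder in $C^1[0,1]$,
$$\gamma(s)=p+\varepsilon sv+\tfrac12\varepsilon^2s(1-s)\Gamma(p;v)+O(\varepsilon^3).$$
For $\alpha,\beta\in S$ it follows that
$$\int_\gamma(x^\alpha dx^\beta-x^\beta dx^\alpha)=\varepsilon(p^\alpha v^\beta-p^\beta v^\alpha)-\frac{\varepsilon^3}{6}(v^\alpha\Gamma^\beta-v^\beta\Gamma^\alpha)+O(\varepsilon^4).$$
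The integrand is a permitted affine row of $K$. So $v_S\wedge\Gamma_S(p;v)$ depends only on $(p_S,v_S)$.

Define $\bar\Gamma(x_S;v_S)=\Gamma_S((x_S,0);(v_S,0))$ and $\Delta=\Gamma_S-\bar\Gamma$. Then $v^\alpha\Delta^\beta=v^\beta\Delta^\alpha$ as polynomials in $v$. Since $n_S\ge2$, each $\Delta^\alpha$ is divisible by $v^\alpha$, and the linear quotient does not depend on $\alpha$. This is (7), so Lemma 2(a) gives 3.

Assume 3. Write the unique minimal geodesic as $(\gamma_S,b)$ in the coordinates (4). Let $c:[0,1]\to\mathbb R^S$ be any minimal $g_S$-geodesic with the endpoints of $\gamma_S$. If $\gamma_S$ is constant, so is $c$.

Otherwise let $\tau(s)$ be the fraction of the $g_S$-length of $\gamma_S$ covered at time $s$. The curve $c\circ\tau$ is nowhere faster than $\gamma_S$, so by (4) the curve $(c\circ\tau,b)$ also has minimal energy. Uniqueness gives $\gamma_S=c\circ\tau$. Integrals of one-forms are invariant under reparametrization, which proves 1 and the last assertion. ∎

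**Remark 1.** Special gains, such as those with exact rows, give admissible feedback for any metric. However, for a fixed metric the gains with admissible feedback form a linear space. By condition 2, a bounded incompatible metric therefore fails for almost every polynomial gain in $\Xi$ of degree at most $d$, for each $d\ge1$.

## IV. Classification of Compatible Metrics

### A. Interaction of Two Warped Sets

The key step uses boundedness through the following lemma. The compactness of algebras of bounded Killing fields, which enters its proof, is known in closely related forms [14].

**Lemma 3.** *Let $\mathbb R^k$ carry a bounded metric, let $s$ be a Cartesian coordinate, and let $\psi$ be smooth and bounded. Suppose $\xi=e^{2\psi}\operatorname{grad}s$ is a Killing field. Then*
$$\nabla_X\xi=d\psi(X)\,\xi-\langle\xi,X\rangle\operatorname{grad}\psi,\tag{9}$$
*and $\xi$ commutes with every Killing field of bounded length.*

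*Proof.* The tensor $\nabla\xi$ is skew, so it equals half the exterior derivative of $e^{2\psi}ds$. This is (9). In particular,
$$X|\xi|^2=2\,d\psi(X)\,|\xi|^2\qquad\text{whenever }ds(X)=0.\tag{10}$$
Hence $\xi(s)=e^{-2\psi}|\xi|^2$ is a function of $s$ alone, and it lies between two positive constants. The flow of $\xi$ therefore permutes the level sets of $s$, and each orbit crosses each level set once. We obtain global coordinates $(\tau,b)$ in which $\xi=\partial_\tau$ and the metric is $F(b)\,d\tau^2+h(b)$. Every reflection $\tau\mapsto2\tau_0-\tau$ is an isometry reversing $\xi$.

Let $\mathfrak b$ be the finite-dimensional space of bounded Killing fields. Isometries act on $\mathfrak b$ and preserve its supremum norm, so they preserve some inner product on it. Killing fields are complete, and differentiating along their flows shows that $\mathfrak b$ is a Lie algebra with an invariant inner product. Thus $\mathfrak b=\mathfrak z\oplus\mathfrak k$, where $\mathfrak z$ is the centre and $\mathfrak k=[\mathfrak b,\mathfrak b]$ is compact semisimple. By Weyl's theorem, $\mathfrak k$ generates a compact group of isometries [15, Ch. IV].

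Let $\kappa$ be the $\mathfrak k$-component of $\xi$. Each reflection preserves $\mathfrak z$ and $\mathfrak k$, so it reverses $\kappa$. On the fixed hypersurface of the reflection, $\kappa$ is therefore proportional to $\xi$. These hypersurfaces cover the space, so $\kappa=c\,\xi$ for a function $c$.

The Killing equation gives $dc\otimes ds+ds\otimes dc=0$, so $c$ is constant. If $c\ne0$, then $\xi\in\mathfrak k$ has bounded orbits, which is false. Hence $\xi\in\mathfrak z$. ∎

**Proposition 1.** *Let $S$ and $T$ be warped for the bounded metric $g$.*

*(a) If $S\subset T$, then $S$ is warped for $g_T$, with warping function $\psi_S-\psi_T$ and the same metric $g_S$. Moreover $|d\psi_S|\ge|d\psi_T|$.*

*(b) If $\psi_S=\psi_T$, then $S\cup T$ is warped with this function, and so is $S\cap T$ if it is nonempty.*

*(c) If neither set contains the other, then $d\psi_S\perp E_T$ and $d\psi_T\perp E_S$. In addition, $\psi_S=\psi_T$ or $S\perp T$.*

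*Proof.* Put $I=S\cap T$ and $U=S\cup T$. For $\alpha\in I$, equation (6) gives
$$(\Gamma^{g_T})^\alpha(x_T;v_T)=(\Gamma^{g_S})^\alpha(x_S;v_S)+2\,d(\psi_S-\psi_T)(v)\,v^\alpha.\tag{11}$$
In particular, $d(\psi_S-\psi_T)\in E_U$ whenever $I\neq\emptyset$.

(a) Here $\psi_S-\psi_T$ is a function of $x_T$ with differential orthogonal to $E_S$. On $E_T$, the inner products of $g$ and $g_T$ are proportional. So (11) and Lemma 2(b), applied to $g_T$, show that $S$ is warped for $g_T$. The last identity in (6) identifies the metric $g_S$. The inequality holds because $d\psi_S=d\psi_T+d(\psi_S-\psi_T)$ is an orthogonal sum.

(b) Let $\psi$ be the common function. The expression $\Gamma^\alpha-2\,d\psi(v)v^\alpha$ depends only on $(x_S,v_S)$ for $\alpha\in S$, and only on $(x_T,v_T)$ for $\alpha\in T$. For $\alpha\in I$ it therefore depends only on $(x_I,v_I)$. Since $d\psi\perp E_U$, Lemma 2(b) applies to $U$ and to $I$.

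(c) *Step 1: two commuting Killing fields.* Setting $v_T=0$ in (11) shows that the slices $x_I=\mathrm{const}$ are totally geodesic for $g_S$. The same holds for $g_T$.

Fix a point $p$ and nonzero vectors $v\in\mathbb R^{S\setminus T}$, $w\in\mathbb R^{T\setminus S}$. Let $c_S$ and $c_T$ be the complete geodesics of $g_S$ and $g_T$ through $p_S$ and $p_T$ with these velocities. Both keep $x_I=p_I$. We can therefore immerse $\Sigma=\mathbb R^2\times\mathbb R^{\mathscr V\setminus U}$, with coordinates $(s,t,y)$, by
$$x_S=c_S(s),\qquad x_T=c_T(t),\qquad x_{\mathscr V\setminus U}=y.$$
The velocities $c_S'$ and $c_T'$ have disjoint supports, and their Euclidean lengths lie between positive constants. So the induced metric on $\Sigma$ is bounded.

Let $\gamma$ be a $g$-geodesic initially tangent to $\Sigma$. By (6) and uniqueness for differential equations, $\gamma_S=c_S\circ s$ for a function $s$ with $e^{2\psi_S(\gamma)}s'$ constant. Likewise $\gamma_T=c_T\circ t$ with $e^{2\psi_T(\gamma)}t'$ constant. Thus $\Sigma$ is totally geodesic, and the fields
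$$\xi=e^{2\psi_S}\operatorname{grad}_\Sigma s,\qquad\eta=e^{2\psi_T}\operatorname{grad}_\Sigma t$$
have constant inner product with the velocity of each geodesic of $\Sigma$. They are therefore bounded Killing fields, and Lemma 3 gives $[\xi,\eta]=0$.

*Step 2: orthogonality.* It follows that $|\xi|^2$ is invariant under both flows. Let $X$ be the $U$-horizontal lift of $w$ at $p$. It is tangent to $\Sigma$ and orthogonal to the $y$-directions, so it lies in $\operatorname{span}(\xi,\eta)$. Also $ds(X)=0$. Equation (10) now gives $d\psi_S(X)=0$.

As $w$ varies, these vectors and the $S$-horizontal vectors span the $U$-horizontal space. Hence $d\psi_S\perp E_U$, and by symmetry $d\psi_T\perp E_U$. If $I\ne\emptyset$, then $d(\psi_S-\psi_T)$ also lies in $E_U$, so $\psi_S=\psi_T$.

*Step 3: disjoint sets.* Suppose $I=\emptyset$. Differentiate $W^{\alpha\beta}=\langle dx^\alpha,dx^\beta\rangle$, for $\alpha\in S$ and $\beta\in T$, using (8). By Step 2, the last term of (8) contributes nothing. So $W_{ST}$ satisfies a homogeneous linear differential equation along every curve, and it vanishes everywhere or nowhere. In the first case $S\perp T$.

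In the second case $W_{UU}(p)^{-1}$ is not block diagonal, so we can choose $v,w$ with non-orthogonal horizontal lifts. These lifts form the basis of $\operatorname{span}(\xi,\eta)$ dual to $ds,dt$. Hence $\langle\xi,\eta\rangle\ne0$ at $p$. For any $U$-vertical $Z$, equation (9) gives
$$0=\langle[\xi,\eta],Z\rangle=\langle\xi,\eta\rangle\,d(\psi_S-\psi_T)(Z).$$
Together with Step 2, this shows that $d(\psi_S-\psi_T)=0$ at the arbitrary point $p$. ∎

**Lemma 4.** *If $T_1,\dots,T_r$ are pairwise orthogonal warped sets, there is a diffeomorphism $x\mapsto(x_{T_1},\dots,x_{T_r},b)$ in which*
$$g=\sum_ke^{2\psi_{T_k}(b)}g_{T_k}(x_{T_k})+h(b).$$

*Proof.* Let $U=\bigcup_kT_k$. The slices $x_U=\mathrm{const}$ are intersections of totally geodesic slices. For $\alpha\in T_k$ and $\beta\in U$, equation (8) gives
$$\nabla_{\operatorname{grad}x^\beta}dx^\alpha\equiv-W^{\alpha\beta}d\psi_{T_k}\pmod{E_U}.$$
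This is symmetric in $\alpha,\beta$, because $W^{\alpha\beta}=0$ unless $\beta\in T_k$. So Lemma 1 applies to $U$, and (6) supplies the blocks of $W_{UU}^{-1}$. By Proposition 1(c), each $d\psi_{T_k}$ is orthogonal to $E_U$, so $\psi_{T_k}$ depends only on $b$. ∎

### B. The Normal Form

**Definition 3.** Let $z=(z_P)$ be coordinates divided into blocks, and let $G_P(z_P)$ be a metric on each block. Let the columns of $Z_P(z_P)$ be a basis of the parallel vector fields of $G_P$. A metric is a *parallel coupling* of the $G_P$ if its dual has blocks
$$W_{PP}=G_P^{-1},\qquad W_{PQ}=Z_PC_{PQ}Z_Q^T\quad(P\ne Q),\tag{12}$$
with constant matrices $C_{PQ}$. The block $W_{PQ}$ is zero if either basis is empty.

Separable metrics and constant metrics are both of this form.

**Lemma 5.** *A metric with $W_{PP}=G_P(z_P)^{-1}$ for all $P$ is a parallel coupling if and only if it has the same parametrized geodesics as $\sum_PG_P$.*

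*Proof.* The product connection is torsion-free, so the geodesics agree exactly when $W$ is parallel for it. The diagonal blocks are parallel. The block $W_{PQ}$ is parallel exactly when it depends only on $(z_P,z_Q)$ and is parallel in each variable separately. Expanding its columns in the basis $Z_P$, and then the coefficients in the basis $Z_Q$, shows that this is equivalent to (12). ∎

The graph enters through the following notions. They make sense for any family $\mathscr S$ of sets with $n_S\ge2$. In view of Theorem 1, we call a bounded metric *$\mathscr S$-compatible* if every member of $\mathscr S$ is warped.

**Definition 4.** A *module* is a nonempty proper subset $U$ of $\mathscr V$ that is a union of members of $\mathscr S$, and such that each member of $\mathscr S$ is contained in $U$, contains $U$, or is disjoint from $U$.

Let $\mathscr U$ be a possibly empty collection of disjoint modules. Let $\mathscr S_0$ consist of the members of $\mathscr S$ contained in no $U\in\mathscr U$, and put
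$$D(i)=\bigcap\{S\in\mathscr S_0\cup\{\mathscr V\}:\ i\in S\}.$$
A *cluster* $P$ is a class of nodes with the same set $D(i)$, which we denote by $D(P)$. Write $D^-(P)=D(P)\setminus P$.

Each $U\in\mathscr U$ lies in a single cluster. Also, $j\in D(i)$ implies $D(j)\subset D(i)$. Consequently each $S\in\mathscr S_0$ is a union of sets $D(P)$, and $D^-(P)$ is a union of sets $D(Q)\subsetneq D(P)$.

A smooth map $x\mapsto z$ is *triangular* if $z_P=\Phi_P(x_{D(P)})$ for each cluster, and $x_P\mapsto z_P$ is a diffeomorphism of $\mathbb R^P$ for each fixed $x_{D^-(P)}$. By induction on $D(P)$, such a map is a diffeomorphism, and so is $x_S\mapsto z_S$ for each $S\in\mathscr S_0$.

**Theorem 2.** *A bounded metric $g$ is $\mathscr S$-compatible if and only if there are a collection $\mathscr U$ of disjoint modules and triangular coordinates of the form*
$$z_P=\big((x_U)_{U\in\mathscr U,\,U\subset P},\ b_P\big)$$
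*in which $g$ is a parallel coupling of metrics*
$$G_P=h_P(b_P)+\sum_{U\in\mathscr U,\ U\subset P}e^{2\psi_U(b_P)}g_U(x_U),\tag{13}$$
*where each $g_U$ is a bounded metric compatible with $\{S\in\mathscr S:S\subset U\}$.*

The theorem applies again to each $g_U$. Modules are proper subsets, so the recursion terminates and solves Problem 1.

*Proof.* *Necessity.* For each nonzero function $\psi$ among the $\psi_S$, $S\in\mathscr S$, take the union of all members with $\psi_S=\psi$. By Proposition 1(b), this union is warped with function $\psi$. Let $\mathscr U$ consist of the maximal such unions.

These sets are proper, since $\psi_{\mathscr V}=0$. They have distinct warping functions, so they are pairwise orthogonal by Proposition 1(c). If $S\in\mathscr S$ met $U\in\mathscr U$ with neither containing the other, Proposition 1(c) would give $\psi_S=\psi_U$ and hence $S\subset U$, a contradiction. Thus $\mathscr U$ is a collection of disjoint modules.

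By the inequality in Proposition 1(a), a member contained in some $U\in\mathscr U$ has $\psi_S\ne0$. Therefore
$$\mathscr S_0=\{S\in\mathscr S:\psi_S=0\}.$$
By Proposition 1(b), every $D(P)$ and every nonempty $D^-(P)$ is warped with zero warping function.

Fix a cluster $P$ and write $D=D(P)$, $D^-=D^-(P)$. Consider the modules $U\in\mathscr U$ inside $P$, together with $D^-$ if it is nonempty. They are disjoint and have distinct warping functions, so they are pairwise orthogonal. By Proposition 1(a) they are warped for $g_D=W_{DD}^{-1}$, with unchanged functions and metrics. Lemma 4, applied to $g_D$, gives coordinates $b_P(x_D)$ with
$$g_D=g_{D^-}(x_{D^-})+G_P(z_P)$$
and $G_P$ as in (13). If there are no such sets, take $b_P=x_P$.

The resulting map $x\mapsto z$ is triangular. Since $\psi_D=0$, the metric $g_D$ is a factor of a Riemannian product decomposition of $g$, and hence so is $G_P$. Thus the $z_P$-component of every $g$-geodesic is a $G_P$-geodesic, and $W_{PP}=G_P^{-1}$ in the coordinates $z$. This holds for all $P$, so Lemma 5 shows that $g$ is a parallel coupling. Each $g_U$ is compatible by Proposition 1(a).

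*Sufficiency.* By Lemma 5, along a $g$-geodesic each $z_P$ obeys the geodesic equation of $G_P$. For $S\in\mathscr S_0$, the diffeomorphism $x_S\mapsto z_S$ then gives (7) with $\varphi=0$.

For $S\subset U\in\mathscr U$, equations (5) and (13) give
$$\Gamma_U=\Gamma^{g_U}+2\,d\psi_U(v)\,v_U.$$
Since $S$ is warped for $g_U$, the rows in $S$ again have the form (7). In both cases Lemma 2(a) shows that $S$ is warped for $g$. ∎

### C. Consequences for Common Communication Structures

**Corollary 1.** *Let $\mathscr G_c$ be connected and undirected, with $N\ge2$ and every node actuated. Then there are no modules, and $D(i)=\{j:\mathscr N_i\subset\mathscr N_j\}$.*

*Suppose also that $\mathscr N_i\not\subset\mathscr N_j$ for all $i\ne j$. Then a bounded metric is compatible if and only if it is a parallel coupling of node metrics $G_i(x_i)$. In particular, a bounded compatible metric*

1. *has the same geodesics as a separable metric;*
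2. *is separable if no $G_i$ has a nonzero parallel vector field;*
3. *has the form $M=\Theta M_0\Theta$, with $M_0$ constant and $\Theta=\operatorname{diag}(\theta_i(x_i))$, if all $n_i=1$.*

*Proof.* A module $U$ would contain some $\mathscr N_i$, and some edge would join $j\in U$ to $k\notin U$. Then $\mathscr N_k$ meets $U$ without lying in it, so $\mathscr N_k\supset U\ni i$. By symmetry $k\in\mathscr N_i\subset U$, a contradiction. Symmetry also gives
$$D(i)=\bigcap_{k\in\mathscr N_i}\mathscr N_k=\{j:\mathscr N_i\subset\mathscr N_j\}.$$
Under the additional hypothesis, triangular maps act node by node, and such maps preserve the form (12). Items 1 and 2 follow from Lemma 5 and (12). For item 3, write $G_i=\theta_i^2dx_i^2$, so that $Z_i=1/\theta_i$. ∎

The additional hypothesis holds for every triangle-free graph of minimum degree at least two, ignoring self-loops. This includes rings with $N\ge4$ and two-dimensional rectangular grids. On these graphs, with all nodes actuated, no block $W_{ii}$ of a bounded compatible metric can depend on a neighbour's state, even though node $i$ receives that state.

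**Corollary 2.** *Let every node be actuated and let $g$ be bounded.*

*(a) If $\mathscr N_i=\{i\}$ and $n_i\ge2$ for all $i$, then $g$ is compatible if and only if it is a parallel coupling of node metrics.*

*(b) If $\mathscr N_i=\{1,\dots,i\}$ for all $i$ and $n_1\ge2$, then $g$ is compatible if and only if $g=g_N$, where*
$$g_1=h_1(x_1),\qquad g_i=e^{2\psi_i(z_i)}g_{i-1}+h_i(z_i),$$
*and each $z_i=\Phi_i(x_1,\dots,x_i)$ is a diffeomorphism in its last argument.*

*Proof.* In (a), Proposition 1(c) makes $d\psi_{\{i\}}$ orthogonal to every $E_{\{j\}}$, so all warping functions vanish. The proof of Theorem 2 then has $\mathscr U=\emptyset$ and $D(i)=\{i\}$, and the converse is part of that theorem.

In (b), Proposition 1(a) shows that $\mathscr N_{i-1}$ is warped for $g_{\mathscr N_i}$, which gives the recursion. Conversely, expanding the recursion gives (4) for each $\mathscr N_i$. ∎

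Warping also leads to design conditions. Let $H$ be the set of *unmeasured* nodes, those lying in no neighbourhood of an actuated node.

**Corollary 3.** *Fix a smooth function $\rho(x_H)$ lying between positive constants. Suppose (2) holds with a bounded $W$ and with*
$$W=\operatorname{diag}\big(W_H(x_H),\ (\rho\,W_i(x_i))_{i\notin H}\big),\qquad Y=\rho\,Y_0,\quad Y_0\in\Xi.$$
*Then the CCM feedback (3) is admissible. For fixed $\rho$ and $\lambda$, the search for $(W_H,W_i,Y_0)$ is convex.*

*Proof.* The factor $\rho$ cancels in $K=YW^{-1}$, so $K\in\Xi$. Each $S\in\mathscr S$ satisfies (4) with $b=x_{\mathscr V\setminus S}$, and Theorem 1 applies. Inequality (2) is linear in the unknowns. ∎

The choice $\rho=1$ includes the program of [1, Theorem 1].

## V. Illustrative Examples

### A. A Network with an Unmeasured Transient

We modify the example of [1, Section V-B]. Take $\ell\ge3$ agents with states $(p_i,q_i)$, physically coupled in a ring, and an unactuated scalar node $\omega$:
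$$\begin{aligned}\dot p_i&=-p_i-p_i^3+q_i^2+(p_{i-1}-2p_i+p_{i+1})+a(\omega)\sin p_i,\\ \dot q_i&=u_i,\qquad\dot\omega=-\omega,\end{aligned}$$
where $a(\omega)=8\omega^2/(1+\omega^2)^2$. There is no communication, so $\omega$ is unmeasured.

*No separable or constant CCM exists.* Let $\zeta$ be the row vector $\sum_idp_i$. At $p=q=u=0$, $\omega=1$, we have $\zeta B=0$, $\zeta A=\zeta$ and $\dot W=-\partial_\omega W$. Whatever $Y$ is, (2) implies
$$\partial_\omega(\zeta W\zeta^T)+2(1+\lambda)\,\zeta W\zeta^T<0.$$
So the $(p,p)$ block of $W$ must depend on $\omega$.

*A warped CCM exists.* Let $\psi=4\omega^2/(1+\omega^2)$, so that $\dot\psi=-a(\omega)$. Put $L=\sqrt\ell\,\sup_\omega e^{\psi}|a'|$ and take
$$V=r^2+L^2\delta_\omega^2,\qquad r^2=e^{2\psi}(|\delta_p|^2+|\delta_q|^2),\qquad\delta_{u_i}=-2q_i\delta_{p_i}-\delta_{q_i}.$$
In $\dot V$, the terms $q_i\delta_{p_i}\delta_{q_i}$ cancel, the diffusive term is nonpositive, and $\dot\psi$ absorbs $a\cos p_i$. Hence
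$$\tfrac12\dot V\le-r^2+Lr|\delta_\omega|-L^2\delta_\omega^2\le-\tfrac12V.$$
Corollary 3 therefore applies, with $\rho=e^{-2\psi}$ and any $\lambda\in(0,1/2)$.

The gain is not exact, and the geodesics depend on $\omega$. By (6), however, each geodesic projects onto a straight segment in each agent's plane, and $\omega$ affects only the speed along it. The feedback is the decentralized law
$$u_i=u_i^\star-(q_i+q_i^\star)(p_i-p_i^\star)-(q_i-q_i^\star).$$
This law is smooth and equals (3) along every minimal geodesic, unique or not. The first-variation estimate of [2, Section IV-A] thus gives exponential tracking from every initial state.

### B. The Role of Boundedness

Central projection of an open hemisphere onto $\mathbb R^n$ gives the incomplete metric with dual
$$W(x)=(1+|x|^2)(I+xx^T).$$
Its minimal geodesics are reparametrized straight segments. Hence (3) is admissible for every graph and every $K\in\Xi$.

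Yet each diagonal block of $W$ depends on all the states, so Corollary 1 fails without boundedness. This metric is bounded on every bounded convex region, which shows that no argument confined to such a region can prove the classification.

## VI. Conclusions

We have classified the bounded metrics on $\mathbb R^n$ for which path integration preserves the communication structure of every differential gain. On rings of at least four nodes and on grids, with all nodes actuated, the separable metrics of [1] already supply all possible geodesics. Nested information and unmeasured nodes allow warped metrics as well, and in the latter case these certify systems that have no separable CCM.

Two questions remain open here. One is whether completeness can replace boundedness. The other is which further metrics become available when the feedback may use a larger neighbourhood than the gain does.
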